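# The Optimal Bi-Criteria Trade-off for Per-Vertex Rounding in Robust Correlation Clustering with Outlier Factor at Most 14

Claude

*Autonomous unpublished manuscript*

**Abstract:** In min-max disagreements with outliers, one deletes $r$ vertices of a signed complete graph and clusters the rest so as to minimize the largest number of disagreements at a vertex. For $\delta<1/14$, Ji, Li, Liang, and Zhang round the natural LP vertex by vertex. A vertex is deleted only if its outlier variable is at least $\delta$, and every other vertex pays at most $7/(1-14\delta)$ times its own fractional cost. We construct instances on which any such per-vertex rounding loses a factor approaching $3/(1-8\delta)$, and show that no finite factor exists for $\delta\ge 1/8$. A polynomial-time algorithm attains this bound for every $\delta\in[1/14,1/8)$. In particular, the pair $(14,7)$ is achievable, and no per-vertex rounding improves one entry without worsening the other. On one-sided complete bipartite graphs, the integrality gap with $r/\delta$ outliers is exactly $3/(1-4\delta)$ for $\delta<1/4$. There, under the Unique Games Conjecture, a disagreement factor below 2 is hard for every constant outlier factor.

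**Key words:** min-max disagreements; outliers; lower bound; integrality gap; LP-rounding

## 1 Introduction

Correlation clustering, due to Bansal et al. [1], asks for a partition of a graph whose edges are labeled positive or negative. A positive edge between two clusters and a negative edge inside a cluster are called disagreements.

Puleo and Milenkovic [2] proposed bounding the disagreements at each vertex. They rounded the metric LP so that every vertex pays at most 48 times its fractional cost. Charikar et al. [3] lowered this factor to 7, and Kalhan et al. [4] to 5. The last two bounds also hold on complete bipartite graphs when only one side is charged. For the min-max objective on complete graphs, Cao et al. [5] gave a combinatorial 3-approximation.

Devvrit et al. [6] introduced outliers for the total number of disagreements. Ji et al. [7] combined the two models and obtained a $(1/\delta,\,7/(1-14\delta))$-bi-criteria approximation for $\delta<1/14$, on complete graphs and on one-sided complete bipartite graphs. They also derived a 21-approximation for a version with penalties.

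The analysis in Ref. [7] applies to every feasible fractional solution, and it charges both the deletion and the disagreements of a vertex to that vertex. We call such a rounding *per-vertex*. This form of guarantee is useful because it carries over to arbitrary deletion costs, to several budgets at once, and to every monotone norm of the disagreements. We ask how far it can be improved, and obtain three results.

(1) On complete graphs, every per-vertex rounding with threshold $\delta<1/8$ has factor at least $3/(1-8\delta)$. For $\delta\ge1/8$, no finite factor is possible (Theorem 1).

(2) This bound is exact for $1/14\le\delta<1/8$ (Theorem 2). At $\delta=1/14$, where the bound of Ref. [7] becomes infinite, the true factor is 7. The resulting $(14,7)$-approximation improves both entries of every pair given there.

(3) On one-sided complete bipartite graphs, we determine the whole bi-criteria integrality gap of the min-max LP, with no restriction on the rounding (Theorem 3). We also prove a computational lower bound of 2 on the disagreement factor, assuming the Unique Games Conjecture (Theorem 4).

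Result (1) concerns per-vertex roundings of feasible LP solutions. It does not limit algorithms that compare only the largest costs or use other relaxations. For $\delta<1/14$, we show only that the best per-vertex factor lies between $3/(1-8\delta)$ and 7.

Several ideas come from earlier work. Our examples adapt the three-distance metric in the bipartite integrality gap of Chawla et al. [8]. Thresholding the outlier variables follows Refs. [6, 7]. The pivot rule and the round-by-round accounting are modeled on Ref. [4], and the paired thresholds in Section 4 follow Lovász [9]. The new step in our main algorithm is to grow the pivot's neighborhood adaptively and then split the result into two clusters and some singletons.

Section 2 gives the definitions. Sections 3, 4, and 5 treat complete graphs, bipartite graphs, and penalties, respectively. Section 6 concludes.

## 2 Min-Max Disagreements and Per-Vertex Rounding

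Let $G=(V,E^+\cup E^-)$ be a signed graph. For $O\subseteq V$ and a clustering of $V\setminus O$, let $\mathrm{dis}_v$ be the number of disagreements at $v$ in $G-O$. For a real number $x$, write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$.

**Definition 1 (Min-max disagreements with outliers)** Given a signed complete graph and an integer $r$, choose a set $O$ of $r$ vertices and a clustering of $V\setminus O$ minimizing $\max_{v\notin O}\mathrm{dis}_v$. An $(\alpha,\beta)$-approximation deletes at most $\alpha r$ vertices and has cost at most $\beta$ times the optimum.

The relaxation of Ref. [7] has symmetric variables $X$ and $Z$. With $Z_v=\sum_{w:\,vw\in E^+\cup E^-}Z_{vw}$, it reads

$$
\begin{aligned}
\min\quad&\max_{v}Z_v,\\
\text{s.t.}\quad&X_{uv}+X_{vw}\ge X_{uw},\quad X_{vv}=0,&&u,v,w\in V,\\
&Y_v+Y_w+Z_{vw}\ge X_{vw},&&vw\in E^+,\\
&Y_v+Y_w+Z_{vw}\ge 1-X_{vw},&&vw\in E^-,\\
&\textstyle\sum_vY_v=r,\qquad X_{vw},Y_v,Z_{vw}\in[0,1].
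\end{aligned}\tag{1}
$$

**Definition 2 (Per-vertex rounding)** A per-vertex rounding of a feasible solution $(X,Y,Z)$, with threshold $\delta>0$ and factor $\beta$, consists of a set $O\subseteq\{v:Y_v\ge\delta\}$ and a clustering of $V\setminus O$ such that
$$\mathrm{dis}_v\le\beta Z_v\qquad\text{for every }v\notin O.$$
Let $\beta^*(\delta)$ be the infimum of the factors for which every feasible solution on every signed complete graph has such a rounding.

Since $|O|\le r/\delta$, rounding an optimal solution in this way gives a $(1/\delta,\beta)$-approximation. The function $\beta^*$ is nondecreasing. In this language, Lemma 6 of Ref. [7] gives $\beta^*(\delta)\le7/(1-14\delta)$ for $\delta<1/14$.

## 3 Min-Max Disagreements with Outliers

Section 3.1 proves the lower bound. Sections 3.2 and 3.3 present and analyze the matching algorithm.

### 3.1 Construction of the lower bound

Fix $k\ge3$ and put $n=2k^3$. Take disjoint blocks $B_1,\dots,B_n$ of $M$ vertices each. For every $k$-set $T\subseteq\{1,\dots,n\}$, add one or more *test vertices* that are joined positively to all of $\bigcup_{i\in T}B_i$. All other pairs are negative.

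**Lemma 1** In every clustering of this graph, some test vertex has at least $(k-2)M$ disagreements.

**Proof** For a cluster $K$, let $x_{K,i}=|K\cap B_i|/M$. Call $K$ small if $\sum_ix_{K,i}\le2k$. For a uniformly random $k$-set $T$,
$$
\mathbb E\sum_{K\text{ small}}\ \sum_{\substack{i,j\in T\\ i\ne j}}x_{K,i}x_{K,j}
\le\frac{k^2}{n^2}\sum_{K\text{ small}}\Big(\sum_ix_{K,i}\Big)^2
\le\frac{k^2}{n^2}\cdot2kn=1.
$$
Fix a set $T$ for which the double sum is at most 1. For every small $K$, the number $t=\sum_{i\in T}x_{K,i}$ satisfies $t^2\le t+1$, so $t<2$.

If a test vertex of $T$ lies in a small cluster, at least $(k-2)M$ of its positive edges are cut. Otherwise its cluster has more than $2kM$ block vertices, and more than $kM$ of them are its negative neighbors. ■

**Theorem 1** We have $\beta^*(\delta)\ge3/(1-8\delta)$ for $0<\delta<1/8$, and $\beta^*(\delta)=\infty$ for $\delta\ge1/8$.

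**Proof** Fix a rational $y$ with $0<y<\min\{\delta,1/8\}$. Use one test vertex for each $T$, and add the fewest extra copies that make $r=y|V|$ an integer. The number of test vertices is then at most a constant $c$ independent of $M$.

Set $Y_v=y$ for all $v$, and let $a=(1-2y)/3$. Give distance $2a$ to any two distinct block vertices and to any two distinct test vertices. Between a test vertex and a block vertex, use distance $a$ on positive edges and $3a$ on negative edges. Every triangle has side lengths
$$(2a,2a,2a),\quad(2a,a,a),\quad(2a,a,3a),\quad\text{or}\quad(2a,3a,3a),$$
so this defines a metric $X$. Choose each $Z_{vw}$ as small as Formula (1) allows.

A test vertex $v$ pays $a-2y=(1-8y)/3$ on each positive edge and $1-3a-2y=0$ on each negative edge to a block. Hence
$$Z_v\le kM(1-8y)/3+c.$$
No vertex can be deleted, because $y<\delta$. By Lemma 1,
$$\beta^*(\delta)\ge\frac{(k-2)M}{kM(1-8y)/3+c}.$$
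Let $M\to\infty$, then $k\to\infty$, and finally $y\to\min\{\delta,1/8\}$. ■

### 3.2 Algorithm

Fix $\delta\in[1/14,1/8)$ and a feasible solution of Formula (1). Put
$$\beta=\frac3{1-8\delta},\qquad L=\frac{1-2\delta}{1-8\delta},\qquad U=\{v:Y_v<\delta\}.$$
The assumption $\delta\ge1/14$ says exactly that $L\ge2$. Define a pseudometric on $U$ by
$$D_{vw}=\beta\min\{X_{vw},1-2\delta\}\in[0,3L].$$
Let $A_{vw}=\pm1$ be the sign of $vw$, with $A_{vv}=1$, and define
$$
g_{vw}=\begin{cases}\min\{1,\,L-D_{vw}\},&A_{vw}=1;\\ D_{vw}-3L,&A_{vw}=-1.\end{cases}
$$
Note that $g_{vw}>0$ only if $A_{vw}=1$ and $D_{vw}<L$. For $S\subseteq U$, write $A_v(S)=\sum_{w\in S}A_{vw}$ and $g_v(S)=\sum_{w\in S}g_{vw}$.

**Lemma 2** If $v$ lies in a cluster $K$ of a clustering of $U$ and $A_v(K)\ge g_v(U)$, then $\mathrm{dis}_v\le\beta Z_v$.

**Proof** Let $d=|\{w\in U:A_{vw}=1\}|$, so that $\mathrm{dis}_v=d-A_v(K)$. We have $2\delta\beta=L-1$ and $(1-2\delta)\beta=3L$. The LP constraints therefore give $\beta Z_{vw}\ge1-g_{vw}$ on positive edges inside $U$, and $\beta Z_{vw}\ge-g_{vw}$ on negative ones. Since $g_{vv}=1$, summing gives $\beta Z_v\ge d-g_v(U)$. ■

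**Algorithm 1 Grow-and-split clustering**

1. Delete $O=V\setminus U$ and set $R:=U$. Repeat Steps 2–6 while $R\ne\varnothing$.
2. Choose a pivot $u\in R$ maximizing $\sum_{w\in R}g_{uw}^+$. Set $P:=\{w\in R:g_{uw}>0\}$ and $W:=\varnothing$.
3. While some $e\in R\setminus(P\cup W)$ has $g_e(P\cup W)>0$, add $e$ to $W$.
4. Output every $e\in W$ with $g_e(R)\le0$ as a singleton. Let $K_2$ consist of the other vertices of $W$, and set $K_1:=P$.
5. While some $e\in K_2$ has $A_e(K_2)<g_e(R)$, move $e$ from $K_2$ to $K_1$.
6. Output $K_1$ and, if it is nonempty, $K_2$. Set $R:=R\setminus(P\cup W)$.

The pivot belongs to $P$, and each inner loop handles a vertex at most once. The algorithm thus runs in polynomial time.

### 3.3 Theoretical analysis of the bi-criteria ratio

Fix one round. We will prove $A_v(K)\ge g_v(R)$ for every cluster $K$ of this round and every $v\in K$. This is immediate for the singletons of Step 4, and it holds for $K_2$ by the stopping rule of Step 5. It remains to treat $K_1$.

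For $w\in P$, put $s_w=g_{uw}$. Then $0<s_w\le1$ and $D_{uw}\le L-s_w$. For $v\in R$ and $w\in P$, define
$$
\mu_v=2L-D_{uv},\qquad \varphi_v(w)=s_w-g_{vw}^-,
$$
$$
\Phi_v=\sum_{w\in P}\varphi_v(w),\qquad\Psi_v=\sum_{w\in P}\varphi_v(w)^+.
$$

**Property 1** Let $v\in R$ and $w\in P$.

(1) $g_{vw}\le A_{vw}\mu_v-s_w$.

(2) $\varphi_v(w)\le\min\{s_w,\,A_{vw}\mu_v\}$.

(3) If $T\subseteq R\setminus P$ and $P\cup T\subseteq S\subseteq R$, then $g_v(S)\le\Phi_v-\sum_{z\in T}g_{vz}^-$.

**Proof** The triangle inequality gives $L-\mu_v+s_w\le D_{vw}\le3L-\mu_v-s_w$, which implies (1). Part (2) follows from $\varphi_v(w)=\min\{s_w,s_w+g_{vw}\}$. For (3), the pivot rule bounds the sum of the positive terms of $g_v(S)$ by $\sum_{w\in P}s_w$. Among the negative terms, keep only those in $P\cup T$. ■

If $\Phi_v>0$, then $\mu_v\ne0$ by Property 1-(2). For such a vertex, define
$$
a_v=\min\{1,|\mu_v|\},\qquad\theta_v=\max\{a_v,\Phi_v/\Psi_v\}\in(0,1],
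$$
$$
h_v(e)=\begin{cases}3L-D_{ve},&\mu_v>0;\\ D_{ve}-L,&\mu_v<0.\end{cases}
$$

#### 3.3.1 The growing step

The next two lemmas show that $W$ cannot enter the region $\{e:h_v(e)\le\theta_v\}$ unless it contributes at least $\Phi_v$ in negative terms to $v$.

**Lemma 3** Let $v,e\in R$ satisfy $\Phi_v>0$, $\mu_e>0$, and $h_v(e)\le\theta_v$. Then $g_e(P)\le-\Phi_v/\theta_v$.

**Proof** Write $a=a_v$, $\theta=\theta_v$, and $b=\min\{1,\mu_e\}$. Fix $w\in P$, and write $s=s_w$ and $\varphi=\varphi_v(w)$. We claim that
$$g_{ew}\le-\varphi^++\frac ba\,(\theta\varphi^+-\varphi).\tag{2}$$

Call $w$ regular if $A_{vw}\mu_v>0$. By Property 1-(2), a regular $w$ has $\varphi\le\min\{s,a\}$, and any other $w$ has $\varphi\le-a$.

Suppose that $w$ is regular. If $\mu_v>0$, then $D_{vw}\le L+g_{vw}^-$ and $D_{ve}\ge3L-\theta$. If $\mu_v<0$, then $D_{vw}=3L-g_{vw}^-$ and $D_{ve}\le L+\theta$. In both cases $D_{ew}\ge2L-\theta-g_{vw}^-$. Since $L\ge2$,
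$$g_{ew}\le s-\varphi+\theta-2\qquad\text{if }w\text{ is regular and }A_{ew}=1.\tag{3}$$

*Case 1: $\varphi\ge0$.* Here $w$ is regular, and the right side of Formula (2) is at least $-\varphi-b(1-\theta)$. If $A_{ew}=-1$, Property 1-(1) gives $g_{ew}\le-b-s\le-b-\varphi$. If $A_{ew}=1$, Formula (3) gives $g_{ew}\le-\varphi-(1-\theta)$. Either bound suffices.

*Case 2: $\varphi\le-a$.* The right side of Formula (2) is $b|\varphi|/a\ge b$. Also $g_{ew}\le b$, because $g_{ew}\le1$ and $g_{ew}\le\mu_e$.

*Case 3: $-a<\varphi<0$.* Here $w$ is regular, and it suffices to prove $g_{ew}\le b|\varphi|$. This is clear if $A_{ew}=-1$. Otherwise Formula (3) gives $g_{ew}\le s+|\varphi|-1$, which settles the case $b=1$. If $b<1$, add the inequality $g_{ew}\le b-s$ from Property 1-(1) to obtain
$$2g_{ew}\le b+|\varphi|-1\le b|\varphi|.$$

This proves Formula (2). Sum it over $P$. Since $b\le1$ and $\theta\Psi_v\ge\Phi_v$,
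$$g_e(P)\le-\Psi_v+\frac{\theta\Psi_v-\Phi_v}{a}.$$
The right side equals $-\Phi_v/\theta$ both when $\theta=a$ and when $\theta=\Phi_v/\Psi_v$. ■

**Lemma 4** At every stage of Step 3, the following hold.

(1) Every $e\in W$ has $\mu_e>0$.

(2) If $v\in R$ and $\sum_{w\in W}g_{vw}^-<\Phi_v$, then $h_v(e)>\theta_v$ for all $e\in W$.

**Proof** We first show that (1) implies (2) at any given stage. Suppose not, and let $e$ be the earliest vertex of $W$ with $h_v(e)\le\theta_v$. Let $W_0$ be the set of vertices added before $e$.

Take $w\in W_0$ with $g_{ew}>0$. Then $D_{ew}<L$, so $\theta_v<h_v(w)<\theta_v+L$. Since $L\ge2\theta_v$, either definition of $h_v$ yields
$$L+\theta_v<D_{vw}<3L-\theta_v.$$
Thus $g_{vw}^-\ge\theta_v$, whatever the sign of $vw$. There are therefore fewer than $\Phi_v/\theta_v$ such vertices $w$, and each has $g_{ew}\le1$. With Lemma 3 this gives $g_e(P\cup W_0)<0$, contradicting the addition of $e$.

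We now prove (1) by induction. Let $v$ be the next vertex to be added, so $g_v(P\cup W)>0$. Property 1-(3) gives $\sum_{w\in W}g_{vw}^-<\Phi_v$, and in particular $\mu_v\ne0$. Suppose that $\mu_v<0$. By (2), $D_{vw}>L$ for all $w\in W$, so $g_v(W)\le0$. On $P$, positive pairs have $g_{vw}<0$ by Property 1-(1), and negative pairs always have $g_{vw}\le0$. Hence $g_v(P\cup W)\le0$, a contradiction. ■

#### 3.3.2 The splitting step

From now on, $W$ is the set obtained at the end of Step 3. Let $Q$ be the set of vertices moved in Step 5, so that finally $K_1=P\cup Q$.

Every $e\in Q$ has $g_e(R)>0$. By Property 1-(3), Lemma 4-(2) applies to $e$. As $\mu_e>0$, it gives
$$g_{ew}^-=h_e(w)>\theta_e\qquad\text{for }e\in Q,\ w\in W,\ A_{ew}=-1.\tag{4}$$

**Lemma 5** Every $e\in Q$ satisfies $A_e(K_1)\ge g_e(R)$. Moreover, $|K_2|<2\Psi_e$ just before $e$ is moved.

**Proof** Property 1-(2) gives $\varphi_e(w)\le a_eA_{ew}$ on $P$, and Formula (4) gives $-g_{ew}^-\le a_eA_{ew}$ on $Q$. Hence
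$$0<g_e(R)\le\Phi_e-\sum_{w\in Q}g_{ew}^-\le a_eA_e(K_1).$$
Since $0<a_e\le1$, the first claim follows.

Just before $e$ is moved, let $j$ be the number of its negative neighbors in $K_2$. Step 5, Property 1-(3), and Formula (4) give
$$|K_2|-2j<g_e(R)\le\Phi_e-\theta_ej.$$
As $g_e(R)>0$, we have $j<\Phi_e/\theta_e$. Therefore
$$|K_2|<\Phi_e+(2-\theta_e)j\le2\Phi_e/\theta_e\le2\Psi_e.\qquad■$$

**Lemma 6** Every $v\in P$ satisfies $A_v(K_1)\ge g_v(R)$.

**Proof** For $w\in P$, put $\sigma_w=A_{vw}-\varphi_v(w)$, and let $\sigma=\sum_{w\in P}\sigma_w$. If $A_{vw}=1$, then $\sigma_w\ge g_{vw}^-\ge0$. If $A_{vw}=-1$, Property 1-(2) and $\mu_v>L\ge2$ give $\sigma_w\ge1$.

For $0<t<1$, let
$$Q_t=\{e\in Q:D_{ve}>3L-1+t\}.$$
Every $e\in Q$ satisfies $A_{ve}+g_{ve}^-\ge-(D_{ve}-3L+1)^+$ and $D_{ve}\le3L$. Property 1-(3) thus yields
$$A_v(K_1)-g_v(R)\ge\sigma+\sum_{e\in Q}(A_{ve}+g_{ve}^-)\ge\sigma-\int_0^1|Q_t|\,dt.\tag{5}$$

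Suppose that $Q_t\ne\varnothing$, and let $e$ be its first vertex to be moved. Just before that move $Q_t\subseteq K_2$, so $|Q_t|<2\Psi_e$ by Lemma 5.

Consider $w\in P$ with $\varphi:=\varphi_e(w)>0$. Property 1-(2) gives $A_{ew}=1$ and
$$\varphi\le\mu_e\le2L-D_{ve}+D_{uv}<1-t.$$
Also $D_{ew}\le L+g_{ew}^-=L+s_w-\varphi$. If $A_{vw}=1$, then
$$\sigma_w\ge D_{vw}-L\ge D_{ve}-D_{ew}-L\ge L-1-s_w+t+\varphi\ge t+\varphi.$$
If $A_{vw}=-1$, then $\sigma_w\ge1\ge t+\varphi$ as well. Since $\varphi\le1-t$, we have $t+\varphi\ge\varphi/(1-t)$.

Summing over these $w$ gives $\Psi_e\le(1-t)\sigma$. Thus $|Q_t|\le2(1-t)\sigma$ for all $t\in(0,1)$, and the integral in Formula (5) is at most $\sigma$. ■

Lemmas 2, 5, and 6, together with Theorem 1, give the main result.

**Theorem 2** For $1/14\le\delta<1/8$, Algorithm 1 is a per-vertex rounding with threshold $\delta$ and factor $3/(1-8\delta)$. Consequently, on this interval,
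$$\beta^*(\delta)=\frac3{1-8\delta}.$$
For $0<\delta<1/14$, we have $3/(1-8\delta)\le\beta^*(\delta)\le7$.

**Proof** A vertex $v$ that survives a round has $g_v(P\cup W)\le0$, by Step 3. Thus $g_v(R)$ never decreases while $v$ is unclustered. In the round in which $v$ receives its cluster $K$, we get $A_v(K)\ge g_v(R)\ge g_v(U)$, and Lemma 2 applies. The remaining claims follow from Theorem 1 and the monotonicity of $\beta^*$. ■

## 4 Min-Max Disagreements with Outliers on One-Sided Complete Bipartite Graphs

Now $G$ is a signed complete bipartite graph with sides $V_1$ and $V_2$. Outliers may lie on either side, but the maxima in Definition 1 and Formula (1) range only over $V_1$.

**Definition 3 (Bi-criteria integrality gap)** For $0<\delta\le1$, let $\Gamma(\delta)$ be the infimum of all $\beta$ such that every instance has a solution with at most $r/\delta$ outliers and cost at most $\beta$ times the LP optimum.

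### 4.1 The exact integrality gap

**Lemma 7** We have $\Gamma(\delta)\ge3/(1-4\delta)$ for $\delta<1/4$, and $\Gamma(\delta)=\infty$ otherwise.

**Proof** Fix $k\ge2$ and a rational $y$ with $0<y<\min\{\delta,1/4\}$. Choose $n$ such that $r=yn$ is an integer and $n-r/\delta\ge2k^2$. Let $|V_2|=n$. For every $k$-set $T\subseteq V_2$, put into $V_1$ exactly $n$ vertices with positive neighborhood $T$.

Set $Y=0$ on $V_1$ and $Y=y$ on $V_2$. With $a=(1-y)/3$, use distances $a$, $3a$, and $2a$ on positive, negative, and same-side pairs, respectively. The resulting solution has value $k(a-y)=k(1-4y)/3$.

After at most $r/\delta$ deletions, every $T$ retains a representative, and at least $2k^2$ vertices of $V_2$ remain. If these vertices meet $k$ different clusters, choose $T$ with one vertex from each. Otherwise some cluster contains at least $2k$ of them, and we choose $T$ inside it. In both cases a representative of $T$ has at least $k-1$ disagreements, wherever it is placed. Let $k\to\infty$ and $y\to\min\{\delta,1/4\}$. ■

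**Lemma 8** Let $\delta<1/4$ and $\beta=3/(1-4\delta)$. From any feasible solution one can find, in polynomial time, at most $r/\delta$ outliers and a clustering with $\mathrm{dis}_v\le\beta Z_v$ for every remaining $v\in V_1$.

**Proof** For $t\in[0,\delta]$, let
$$O_t=\{v\in V_1:Y_v>t\}\cup\{w\in V_2:Y_w>\delta-t\}.$$
The average of $|O_t|$ over $t$ is at most $r/\delta$, and there are only linearly many distinct sets $O_t$. Delete a smallest one, and call the remaining sides $U_1$ and $U_2$. Every remaining edge $vw$ has $Y_v+Y_w\le\delta$.

In this proof, put $g_{vw}=1-\beta Z_{vw}$ on positive edges and $g_{vw}=-\beta Z_{vw}$ on negative edges. On a remaining 4-cycle with exactly one negative edge, the triangle inequality forces the $Z$-values to sum to at least $1-4\delta$. Its $g$-values therefore sum to at most 0.

Start with $R=U_2$ and repeat the following steps.

1. Make a singleton of every unclustered $v\in U_1$ with $g_v(R)\le0$. If all of $U_1$ is now clustered, make singletons of $R$ and stop.
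2. Choose an unclustered $u\in U_1$ maximizing $\sum_{w\in R}g_{uw}^+$, and let $P=\{w\in R:g_{uw}>0\}$.
3. Cluster $P$ with all unclustered $v\in U_1$ satisfying $g_v(P)>0$. These include $u$. Remove $P$ from $R$.

Suppose that $v$ joins $P$, and let
$$\mu=\max\{g_{uw}+g_{vw}:w\in P,\ A_{vw}=1\}>0.$$
The 4-cycle inequality gives $g_{uw}+g_{vw}\le-\mu$ for $w\in P$ with $A_{vw}=-1$. Hence $g_{uw}-g_{vw}^-\le\min\{1,\mu\}A_{vw}$ throughout $P$. By the choice of $u$,
$$0<g_v(R)\le\sum_{w\in P}(g_{uw}-g_{vw}^-)\le\min\{1,\mu\}\,A_v(P),$$
so $A_v(P)\ge g_v(R)$.

The value $g_v(R)$ never decreases while $v$ is unclustered. Let $d$ be the positive degree of $v$ into $U_2$. Whether $v$ joins some $P$ or becomes a singleton, we obtain $\mathrm{dis}_v\le d-g_v(U_2)\le\beta Z_v$. ■

Lemmas 7 and 8 determine the whole curve.

**Theorem 3** We have $\Gamma(\delta)=3/(1-4\delta)$ for $0<\delta<1/4$, and $\Gamma(\delta)=\infty$ for $1/4\le\delta\le1$. The finite values are attained in polynomial time.

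### 4.2 A computational lower bound

An odd cycle transversal is a vertex set whose removal leaves a bipartite graph. Bansal and Khot [10] proved the following under the Unique Games Conjecture. For arbitrarily small fixed $\varepsilon>0$, given an $n$-vertex graph with two disjoint independent sets of size $(1/2-\varepsilon)n$, it is NP-hard to find an independent set of size $\varepsilon n$. It follows that the minimum odd cycle transversal is hard to approximate within any constant.

**Theorem 4** Assume the Unique Games Conjecture. For all constants $\alpha\ge1$ and $\beta<2$, it is NP-hard to compute an $(\alpha,\beta)$-approximation for the one-sided problem.

**Proof** Let $H$ be an $n$-vertex graph. For each vertex $x$ of $H$, put three vertices $S_x=\{x^0,x^1,x^2\}$ into $V_2$. Consider the sets $S_x$, together with the sets $\{x^i,z^i\}$ for $xz\in E(H)$ and $i\in\{0,1\}$. For each of them, put into $V_1$ exactly $n$ representatives having it as their positive neighborhood.

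Let $T$ be an odd cycle transversal of size $r$. Take a proper coloring $\chi$ of $H-T$ with colors 0 and 1, and set $\chi=1$ on $T$. Delete $x^0$ for each $x\in T$. For every $x$, open one cluster for $x^{\chi(x)}$, and another for the rest of $S_x$ together with the representatives of $S_x$. Each set $\{x^i,z^i\}$ either has a deleted element or contains $x^{\chi(x)}$ or $z^{\chi(z)}$. Its representatives become singletons in the first case and join the corresponding cluster in the second. The cost is at most 1.

An $(\alpha,\beta)$-approximation therefore returns a set $O$ with $|O|\le\alpha r$ and a clustering of cost at most 1. If $|O|\ge n$, then $V(H)$ is a transversal of size at most $\alpha r$. Otherwise every set retains a representative, and we let $T'=\{x:S_x\cap O\ne\varnothing\}$.

For $x\notin T'$, let $K_x$ be the cluster of a surviving representative of $S_x$. It contains at least two elements of $S_x$, so we can choose $\chi'(x)\in\{0,1\}$ with $x^{\chi'(x)}\in K_x$. The clusters $K_x$ are distinct, since the cost is at most 1. If an edge $xz$ of $H-T'$ had $\chi'(x)=\chi'(z)=i$, a representative of $\{x^i,z^i\}$ would have at least two disagreements in $K_x$, in $K_z$, and in any other cluster.

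Thus $T'$ is a transversal of size at most $\alpha r$. Trying every $r$ gives an $\alpha$-approximation for odd cycle transversal. ■

## 5 Min-Max Disagreements with Penalties

In this version the graph is complete and there is no budget. A deleted vertex $v$ costs its penalty $\pi_v\ge0$, a clustered vertex costs $\mathrm{dis}_v$, and the largest cost is minimized. The relaxation of Ref. [7] drops the budget constraint from Formula (1) and charges $Z_v+\pi_vY_v$ to $v$.

**Corollary 1** Algorithm 1 with $\delta=1/11$ gives every vertex a cost of at most $11(Z_v+\pi_vY_v)$. Moreover, $\min_\delta\max\{1/\delta,\beta^*(\delta)\}=11$.

**Proof** The analysis in Section 3.3 does not use the budget constraint. A deleted vertex has $\pi_v\le11\pi_vY_v$, and a clustered vertex has $\mathrm{dis}_v\le11Z_v$. For $\delta<1/11$ we have $1/\delta>11$, and for $\delta>1/11$ Theorem 1 gives $\beta^*(\delta)>11$. ■

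Balancing the two factors, which gave 21 in Ref. [7], can thus be improved to 11 and no further.

If only the largest cost matters, the LP can be avoided. For each $t\in\{0\}\cup\{\pi_v:v\in V\}$, delete all vertices of penalty at most $t$ and run the algorithm of Ref. [5] on the rest. Extra deletions create no disagreements, so the best outcome is a 3-approximation.

## 6 Conclusion

We determined the best per-vertex factor on complete graphs for every threshold $\delta\ge1/14$, and the entire bi-criteria integrality gap on one-sided complete bipartite graphs. Two questions remain.

(1) Does $\beta^*(\delta)=3/(1-8\delta)$ also hold for $\delta<1/14$? Lemmas 3, 4, and 6 all use $L\ge2$.

(2) For the one-sided problem with a large constant outlier factor, can a disagreement factor below 3 be reached in polynomial time? Theorem 3 rules out an analysis against Formula (1), and Theorem 4 conditionally rules out factors below 2.
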